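# Minimizing a Sum of Two Submodular Functions in Õ(√n) Rounds with Õ(n) Bits in Total

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider submodular function minimization (SFM) and total variation denoising for a sum $F_1+F_2$ of integer-valued submodular functions on $n$ elements, with values in $[-M,M]$. Decomposition methods work on each function separately and exchange information between the two sides. We ask how much of this exchange is needed when local computation is free. We show that a randomized protocol solves both problems exactly with $\tilde O(\sqrt n)$ messages whose *total* length is $\tilde O(n)$ bits, where $\tilde O$ hides powers of $\log(nM)$. The number of bits is optimal up to these factors, even for protocols with unlimited interaction. The same two bounds hold simultaneously for maximum flow in directed graphs, maximum bipartite matching, and the size of a largest common independent set of two matroids. The proof uses a hierarchy of ordered partitions to build coordinates in which the two sides agree quickly on a common base.

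## 1. Introduction

Many submodular functions in computer vision and machine learning are sums of functions that are easy to handle one at a time (Bach, 2013). Let $F_1,F_2$ be submodular functions on $V=\{1,\dots,n\}$ with $F_j(\varnothing)=0$, and let $f_1,f_2$ be their Lovász extensions. We consider the SFM problem

$$\min_{S\subseteq V}\ F_1(S)+F_2(S)-u(S), \tag{1}$$

and the total variation (TV) denoising problem

$$\min_{w\in\mathbb R^n}\ f_1(w)+f_2(w)-u^\top w+\tfrac12\|w\|_2^2 . \tag{2}$$

Throughout, $n\ge2$, and the values of $F_1,F_2$ and the entries of $u$ are integers in $[-M,M]$.

Kumar and Bach (2017) solve these problems by keeping one ordered partition per function. They refine each partition with an oracle for that function alone, and reconcile the two sides after every refinement. They prove finite convergence, but do not bound how often the two sides must be reconciled.

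We isolate this question in the two-party communication model. Alice knows $F_1$, Bob knows $F_2$, and both know $u$. They share random bits and have unlimited computing power. A *round* is one message. We want few rounds and few bits at the same time.

*Relationship with existing work.* Alternating projections (Jegelka et al., 2013) may need order $n^2$ iterations to halve the error (Nishihara et al., 2014). Accelerated methods (Ene et al., 2017) and cutting planes (Lee et al., 2015) exchange $\tilde O(n)$ vectors, which gives $\tilde O(n)$ rounds and $\tilde O(n^2)$ bits. Chakrabarty et al. (2023) use $\tilde O(n^{1/3}M^{2/3})$ rounds of polynomially many evaluations.

More is known in special cases. The rank-query algorithm of Chakrabarty et al. (2019) gives $\tilde O(n^{3/2})$ bits for matroid intersection. For minimum $s$–$t$ cuts, the known bounds are $\tilde O(n^{3/2})$ bits with randomization (van den Brand et al., 2026; see also Cheng et al., 2026), and $\tilde O(n^{11/7})$ bits deterministically in unweighted undirected graphs (Jiang et al., 2025).

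The closest result is due to Blikstad et al. (2022). They find a maximum bipartite matching with $O(n\log^2n)$ bits and $O(n\log n)$ rounds. They ask whether nearly linear communication is possible with few rounds, ideally polylogarithmically many, and they list maximum flow as an open case. Fewer rounds have so far required polynomially more bits. For example, the streaming algorithm of Assadi et al. (2022) gives $n^{3/4+o(1)}$ rounds of nearly linear length each.

*Contributions.* Our main result is the following.

**Theorem 1.** *There is a public-coin protocol with $\tilde O(\sqrt n)$ rounds and $\tilde O(n)$ bits in total after which, with probability at least $1-1/n$, both players know a minimizer of (1) and the exact solution of (2). Otherwise they report failure.*

The same bounds follow for maximum flows and bipartite matchings (Section 5.4). To our knowledge, no protocol with $\tilde O(n)$ bits and $n^{1-\Omega(1)}$ rounds was known even for matching. The theorem concerns communication only. The protocol is obtained from a minimax argument, and we do not bound its running time or its number of oracle calls.

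The proof has two parts.

- In Section 3, we show that if a random base is nearly tight on an independent random set, then one hierarchy of ordered partitions describes both. The set rarely separates two elements of a block, and the block sums of the base are nearly fixed.
- In Section 4, the players exchange conditional expectations of $\tilde O(n)$ quantities attached to this hierarchy. Each quantity is updated polylogarithmically often in expectation, and a martingale inequality bounds the number of rounds.

The exchange of conditional expectations comes from agreement protocols (Aumann, 1976; Geanakoplos and Polemarchakis, 1982; Aaronson, 2005). The passage from priors to worst-case inputs is the minimax principle of Yao (1977).

## 2. Review of Submodular Analysis

We recall standard facts about a submodular function $F$ with $F(\varnothing)=0$ and $|F|\le M$ (Fujishige, 2005; Bach, 2013).

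*Base polytope.* Let
$$B(F)=\{s\in\mathbb R^n:\ s(V)=F(V),\ s(S)\le F(S)\text{ for all }S\subseteq V\}.$$
Every base $s$ satisfies $\|s\|_\infty\le2M$, $\|s\|_1\le3M$ and $F(S)-s(S)\le3M$. A set is *tight* for $s$ if $s(S)=F(S)$. Tight sets are closed under union and intersection. We have $B(F_1+F_2)=B(F_1)+B(F_2)$, and

$$\min_S F(S)=\max_{s\in B(F)}\sum_i\min\{s_i,0\}. \tag{3}$$

*Lovász extension.* The function $f(w)=\max_{s\in B(F)}w^\top s$ is convex, and $f(1_S)=F(S)$. Whenever $s(V)=F(V)$,

$$f(w)-s^\top w=\int_{\mathbb R}\big[F(\{w\ge\theta\})-s(\{w\ge\theta\})\big]\,d\theta. \tag{4}$$

*Ordered partitions.* An ordered partition $\mathcal A=(A_1,\dots,A_m)$ has prefixes $B_k=A_1\cup\dots\cup A_k$. Its *face* is the set of bases for which all prefixes are tight. All bases on this face have the same block sums $s(A_k)$. If the blocks are singletons, the face is a single point, the *greedy base*. It is integral when $F$ is.

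*From TV denoising to SFM.* The minimizer $w^*$ of $f(w)-u^\top w+\frac12\|w\|_2^2$ satisfies $u-w^*\in B(F)$. For integer data, its entries are fractions with denominators at most $n$. If $\lambda$ is not an entry of $w^*$, then $\{w^*>\lambda\}$ is the unique minimizer of $F(S)-u(S)+\lambda|S|$.

## 3. Ordered Partitions and Random Sets

### 3.1 Splitting a Partition

As in the active-set method of Kumar and Bach, we *split* $\mathcal A$ by a set $R$ by replacing each block $A_k$ with $A_k\cap R$ followed by $A_k\setminus R$. Empty blocks are dropped. A standard exchange argument moves any base to the new face.

**Lemma 2.** *Let $y$ be on the face of $\mathcal A$. We can move $y$ to the face of the split partition by transferring mass, within blocks of $\mathcal A$, from elements outside $R$ to elements of $R$. The total mass transferred is at most $F(R)-y(R)$.*

*Proof.* Consider the points $y'$ of the face with $y'\ge y$ on $R$ and $y'\le y$ outside $R$. Choose one that maximizes $y'(R)$. Its block sums equal those of $y$, and $y'(R)-y(R)\le F(R)-y(R)$.

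Let $i\in A_k\cap R$ and $j\in A_k\setminus R$. By maximality, no more mass can move from $j$ to $i$. Hence some set $T_{ij}$ that is tight for $y'$ contains $i$ and not $j$. It follows that
$$B_{k-1}\cup(A_k\cap R)=B_{k-1}\cup\bigcup_i\Big(B_k\cap\bigcap_jT_{ij}\Big)$$
is tight. ∎

### 3.2 A Hierarchy of Partitions

Let $S$ be a random subset of $V$, and let $y$ be a random point of $B(F)$ taking finitely many values. Define
$$p=\mathbb E1_S,\qquad d(i,j)=\mathbb P\big(1_S(i)\ne1_S(j)\big),\qquad D=\mathbb EF(S)-p^\top\mathbb Ey .$$
Thus $D\ge0$ is the expected slack of $y$ on an independent copy of $S$.

**Theorem 3.** *Let $L\ge1$ be an integer and $K=22L(1+2\ln n)$. There are ordered partitions $\mathcal A_0=(V),\mathcal A_1,\dots,\mathcal A_{L+1}$, each refining the previous one and the last consisting of singletons, with the following properties. Let $v$ be the greedy base of $\mathcal A_{L+1}$. Then for $1\le\ell\le L$:*

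*(a) $d(i,j)\le2^{-\ell}$ whenever $i$ and $j$ lie in the same block of $\mathcal A_\ell$;*

*(b) $\sum_{A\in\mathcal A_\ell}\mathbb E|y(A)-v(A)|\le K2^\ell D$.*

*Proof.* We perform a deterministic sequence of splits, and move every realization of $y$ by Lemma 2. Let $\bar y$ be the current mean of the moved base, and let $D'=\mathbb EF(S)-p^\top\bar y$. Put $\Lambda=1+2\ln n$ and $\kappa=1/(\Lambda L)$. Stage $\ell$ uses $\sigma=2^{-\ell}$ and produces $\mathcal A_\ell$ in two steps.

*Step 1: level sets of $p$.* Split by all the sets $R_m=\{p\ge\theta+m\kappa\sigma\}$, $m\in\mathbb Z$. By (4) and $f(p)\le\mathbb EF(S)$, some $\theta\in[0,\kappa\sigma)$ satisfies
$$\sum_m\big[F(R_m)-\bar y(R_m)\big]\le\frac{D'}{\kappa\sigma},$$
and we use this $\theta$. Every transfer goes toward a larger value of $p$, so it decreases neither $p^\top y$ nor any $y(R_m)$. Thus the expected mass moved is at most $D'/(\kappa\sigma)$, and $D'$ does not increase. Afterwards $p$ varies by at most $\kappa\sigma$ within each block.

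*Step 2: realizations of $S$.* Call a pair *bad* if it lies in one block and has $d(i,j)>\sigma$. Suppose there are $N>0$ bad pairs, and let $N_R$ be the number separated by a set $R$. We have $\mathbb EN_S\ge\sigma N$, while the nonnegative variable $F(S)-\bar y(S)$ has mean $D'$. Hence some realization $R$ of $S$ satisfies
$$N_R\ge1,\qquad F(R)-\bar y(R)\le\frac{D'N_R}{\sigma N}.$$
Split by $R$. The expected mass moved is at most $D'N_R/(\sigma N)$. This mass stays within blocks, so $D'$ grows by a factor of at most $1+\kappa N_R/N$. Repeat until no bad pair remains. As in the analysis of greedy set cover, the ratios $N_R/N$ in a stage sum to at most $1+\ln n^2=\Lambda$.

*Total movement.* Over all stages, $D'\le De^{\kappa\Lambda L}=eD$. Stage $\ell$ therefore moves expected mass at most $eD2^\ell(\Lambda L+\Lambda)\le2e\Lambda L2^\ell D$. If $y^{(\ell)}$ is the base after stage $\ell$, then
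$$\mathbb E\|y-y^{(\ell)}\|_1\le8e\Lambda L2^\ell D\le K2^\ell D.$$
Refine $\mathcal A_L$ arbitrarily into singletons. Both $v$ and $y^{(\ell)}$ lie on the face of $\mathcal A_\ell$, so they have the same block sums. This proves (b). Property (a) is the stopping rule of Step 2. ∎

### 3.3 Coordinates Adapted to the Hierarchy

We treat blocks at different levels as distinct. Let $A\in\mathcal A_\ell$ with $1\le\ell\le L+1$, and let $A'\in\mathcal A_{\ell-1}$ be the block containing it. Define
$$\omega_A=1_S(\min A)-1_S(\min A'),\qquad\alpha_A=2^{1-\ell}.$$
By (a), $\mathbb E|\omega_A|\le\alpha_A$. Telescoping along the hierarchy gives

$$x(S)=\sum_A\omega_A\,x(A)\qquad\text{whenever }x(V)=0. \tag{5}$$

Here and below, $\sum_A$ runs over the blocks at levels $1,\dots,L+1$.

## 4. Decomposable Problems

### 4.1 Reformulation as the Intersection of Two Polytopes

In this section we assume $F_1(V)+F_2(V)=0$. Then $F_1+F_2\ge0$ if and only if
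$$\mathcal I=B(F_1)\cap\big(-B(F_2)\big)$$
is nonempty. We locate a point of $\mathcal I$ by repeatedly halving a box that meets it.

Fix a public center $z$ and a radius $\gamma$ with $(nM)^{-O(1)}\le\gamma\le2M$. Let $\delta=\gamma/12$ and
$$Q=\{y\in-B(F_2):\ \|y-z\|_\infty\le\gamma\}.$$
Bob knows the convex set $Q$. Call $(F_1,F_2)$ *admissible* if $Q$ meets $B(F_1)$. The main step produces a random point of $Q$ whose *mean* nearly satisfies Alice's constraints.

**Proposition 4.** *There is a public-coin protocol with $\tilde O(\sqrt n)$ rounds such that, on every admissible input, the expected number of bits is $\tilde O(n)$ and Bob obtains a point $\hat y\in Q$ with*
$$\mathbb E\,\hat y(S)\le F_1(S)+3\delta\qquad\text{for all }S\subseteq V.$$

It is enough to treat the case where the input and a hidden test set are drawn from a known prior.

**Proposition 5.** *There is a bound $\mathsf B=\tilde O(n)$ with the following property. For every distribution of triples $(F_1,F_2,S)$ with $(F_1,F_2)$ admissible, there is a deterministic protocol with $\tilde O(\sqrt n)$ rounds and at most $\mathsf B$ bits in expectation in which Bob obtains $\hat y\in Q$ with $\mathbb E[\hat y(S)-F_1(S)]\le\delta$. Neither player sees $S$, and the bounds do not depend on the distribution.*

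*Proof of Proposition 4 from Proposition 5.* There are finitely many triples. To each deterministic protocol that respects the round bound and outputs a point of $Q$, associate the vector, indexed by triples, with entries
$$\frac{\hat y(S)-F_1(S)}{\delta}+\frac{\text{number of bits}}{\mathsf B}.$$
For every distribution on triples, one of these vectors has mean at most $2$. By separation, some convex combination of them has all entries at most $3$. Use the public coins to draw a protocol from this combination. Dropping the second term gives the inequality in Proposition 4. Taking $S=\varnothing$ bounds the expected number of bits by $3\mathsf B$. ∎

Sections 4.2 to 4.4 prove Proposition 5.

### 4.2 Protocol for a Given Prior

For each admissible input, fix a point $y\in B(F_1)\cap Q$. Under the prior, $y$ is a random vector. By convexity, its conditional expectation given Alice's input and the transcript lies in $B(F_1)$. Its conditional expectation given Bob's input and the transcript lies in $Q$.

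Let $L=\lceil\log_2(12M/\delta)\rceil$, let $K$ be as in Theorem 3, and set
$$P=2^L+96n^2,\quad H=\ln(1+P),\quad\varepsilon=\frac1{100\sqrt{KL}},\quad T=\big\lceil1440HL\sqrt{Kn}\,\big\rceil .$$

The protocol runs in epochs. Let $\Pi$ be the transcript before an epoch, and define the numbers
$$D=\mathbb E\big[F_1(S)-1_S^\top\mathbb E[y\mid F_1,\Pi]\big]\in[0,3M],\qquad\Delta=D+\delta .$$

*Opening an epoch.* Alice applies Theorem 3 to $F_1$ and to the conditional laws of $S$ and $y$ given $(F_1,\Pi)$. The slack in that application has expectation $D$. She sends the hierarchy and the integer vector $v$, which takes $\tilde O(n)$ bits. Let $\Pi_0$ be the resulting transcript. It determines $y(V)=v(V)$.

*Public statistics.* For each block $A$, the sum $y(A)$ lies in a public interval of length $b_A=2\gamma|A|$ centered at $z(A)$. Let $c_A$ be the point of this interval closest to $v(A)$, and set
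$$\eta_A=y(A)-c_A,\qquad\beta_A=\mathbb E\big[\,|\eta_A|\ \big|\ \Pi_0\big]+\frac{\delta}{4n}.$$
Then $|\eta_A|\le b_A$ and $|\eta_A|\le|y(A)-v(A)|$. We claim that

$$\mathbb E\sum_A\alpha_A\beta_A\le2KL\Delta,\qquad\sum_Ab_A=2\gamma n(L+1)\le48Ln\Delta. \tag{6}$$

For the first bound, levels $1,\dots,L$ contribute at most $2KLD$ by Theorem 3(b). Level $L+1$ contributes at most $2^{-L}\cdot6M\le\delta/2$. The terms $\delta/(4n)$ contribute at most $\delta/2$. The second bound uses $\gamma=12\delta\le12\Delta$.

The *statistics* of the epoch are the variables
$$\omega_A^+/\alpha_A,\qquad\omega_A^-/\alpha_A,\qquad\eta_A^+/\beta_A,\qquad\eta_A^-/\beta_A,$$
where $x^\pm=\max\{\pm x,0\}$. There are at most $4n(L+1)$ of them. Each statistic $Z$ satisfies $0\le Z\le P$ and $\mathbb E[Z\mid\Pi_0]\le1$.

*Exchanging estimates.* For $t=1,\dots,2T$, Bob speaks when $t$ is odd and Alice when $t$ is even. Let $\Pi_t$ be the transcript after message $t$. For any random variable $Z$, define its *private* and *public* estimates by
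$$Z^t=\mathbb E[Z\mid\text{input of speaker }t,\ \Pi_{t-1}],\qquad Z_t=\mathbb E[Z\mid\Pi_t].$$

> **Message $t$.** For every statistic $Z$ with $\big|\sqrt{1+Z^t}-\sqrt{1+Z_{t-1}}\big|>2\varepsilon$, send the name of $Z$ and the integer $\big\lfloor\sqrt{1+Z^t}/\varepsilon\big\rfloor$.

Whether or not $Z$ is named, $\Pi_t$ confines $\sqrt{1+Z^t}$ to an interval of length at most $4\varepsilon$. Since $Z_t=\mathbb E[Z^t\mid\Pi_t]$, the number $\sqrt{1+Z_t}$ lies in the same interval. Thus

$$\big|\sqrt{1+Z^t}-\sqrt{1+Z_t}\big|\le4\varepsilon. \tag{7}$$

The stopping rule is given in the next subsection. To define the protocol outside the support of the prior, a player stops it whenever their input and the transcript have joint probability zero. Bob then outputs any point of $Q$.

### 4.3 Proof of Convergence

Let $e_t=\mathbb E[y^t(S)-F_1(S)]$ be the expected violation of the speaker's estimate. When Alice speaks, $e_t\le0$. We want $e_t\le\delta$ at a time when Bob speaks, so we show that $e_t$ cannot oscillate for long.

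We use two martingale inequalities, proved in Appendix A.

**Lemma 6.** *Let $X_t\in[0,P]$ and $W_t\in[0,1]$ be martingales for the same filtration, with $\mathbb EX_0\le1$ and $H=\ln(1+P)\ge1$. Then*

*(i) $\mathbb E\sum_t\big(\sqrt{1+X_t}-\sqrt{1+X_{t-1}}\big)^2\le4H$;*

*(ii) $\mathbb E\sum_t|X_t-X_{t-1}|\,|W_t-W_{t-1}|\le9H$.*

*Private and public estimates are close.* By (5) and the tower property,
$$\mathbb E\big[(y^t-y_t)(S)\big]=\mathbb E\sum_A(\omega_A^t-\omega_{A,t})(\eta_A^t-\eta_{A,t}).$$
By (7), each statistic satisfies $(Z^t-Z_t)^2\le32\varepsilon^2(2+Z^t+Z_t)$. Hence $\mathbb E[(Z^t-Z_t)^2\mid\Pi_0]\le128\varepsilon^2$. Split $\omega_A$ and $\eta_A$ into positive and negative parts, and apply Cauchy–Schwarz given $\Pi_0$ to the four products. With (6), this gives

$$\big|\mathbb E[(y^t-y_t)(S)]\big|\le512\,\varepsilon^2\,\mathbb E\sum_A\alpha_A\beta_A\le\Delta/8. \tag{8}$$

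*Public estimates have small total variation.* In the same way,
$$\mathbb E\big[(y_t-y_{t-1})(S)\big]=\mathbb E\sum_A(\omega_{A,t}-\omega_{A,t-1})(\eta_{A,t}-\eta_{A,t-1}).$$
Condition on $\Pi_0$ and apply Lemma 6(ii) to public estimates in two ways. We may take $X$ from $\omega_A^\pm/\alpha_A$ and $W$ from $\eta_A^\pm/b_A$. We may also take $X$ from $\eta_A^\pm/\beta_A$ and $W$ from $\omega_A^\pm$. Summing over the four choices of signs,
$$\mathbb E\Big[\sum_t|\omega_{A,t}-\omega_{A,t-1}|\,|\eta_{A,t}-\eta_{A,t-1}|\ \Big|\ \Pi_0\Big]\le36H\min\{\alpha_Ab_A,\beta_A\}\le36H\sqrt{\alpha_A\beta_Ab_A}.$$
Cauchy–Schwarz and (6) now give

$$\sum_{t=1}^{2T}\big|\mathbb E[(y_t-y_{t-1})(S)]\big|\le36H\sqrt{2KL\Delta\cdot48Ln\Delta}\le360HL\sqrt{Kn}\,\Delta\le\frac{T\Delta}{4}. \tag{9}$$

This is where $\sqrt n$ arises: up to logarithmic factors, only the second bound in (6) grows with $n$.

*Stopping rule.* By (8) and (9),
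$$\sum_{k=1}^T(e_{2k-1}-e_{2k})\le2T\cdot\frac\Delta8+\frac{T\Delta}4=\frac{T\Delta}2 .$$
So some $k$ satisfies $e_{2k-1}-e_{2k}\le\Delta/2$. The numbers $e_t$ depend only on the prior, so this $k$ can be built into the protocol. There are two cases.

- If $e_{2k-1}\le\delta$, Bob outputs $\hat y=y^{2k-1}\in Q$ and the protocol ends.
- Otherwise a new epoch starts after message $2k$. That message is a function of $F_1$ and $\Pi_{2k-1}$, so the new value of $D$ is $-e_{2k}$. The new value of $\Delta$ is therefore $\delta-e_{2k}<e_{2k-1}-e_{2k}\le\Delta/2$.

Since $\delta\le\Delta\le3M+\delta$, the first case occurs within $O(L)$ epochs. The number of rounds is $O(LT)=\tilde O(\sqrt n)$.

### 4.4 Number of Bits

Suppose that $Z$ is named in message $t$. Then $\sqrt{1+Z_t}$ is within $\varepsilon$ of $\sqrt{1+Z^t}$, so it differs from $\sqrt{1+Z_{t-1}}$ by at least $\varepsilon$. By Lemma 6(i), each statistic is named at most $4H/\varepsilon^2=\tilde O(1)$ times per epoch in expectation.

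Each mention costs $O(\log(nM))$ bits, as does marking the end of a message. Including the opening messages, the expected total is $\tilde O(n)$. This proves Proposition 5. ∎

### 4.5 Shrinking the Box

A single output of Proposition 4 may violate Alice's constraints badly. The next lemma shows that we only need to estimate its mean coordinate by coordinate.

**Lemma 7.** *Suppose that $F_1+F_2\ge0$, that $x\in-B(F_2)$, and that $x(S)\le F_1(S)+\rho$ for all $S$. Then $\mathcal I$ contains a point within $\ell_\infty$-distance $\rho$ of $x$.*

*Proof.* Let $G_1=F_1-x$ and $G_2=F_2+x$, with Lovász extensions $g_1,g_2$. Both functions vanish at $V$, and
$$G_1\ge-\rho,\qquad G_2\ge0,\qquad G_1+G_2\ge0.$$
We need $h\in[-\rho,\rho]^n$ with $(h,-h)\in B(G_1)\times B(G_2)$. If there is none, separation gives $w_1,w_2$ with
$$g_1(w_1)+g_2(w_2)+\rho\|w_1-w_2\|_1<0 .$$
Write $S_j=\{w_j\ge\theta\}$. By (4), the left side is the integral over $\theta$ of
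$$G_1(S_1)+G_2(S_2)+\rho\,|S_1\triangle S_2| .$$
If $S_1=S_2$, this is nonnegative because $G_1+G_2\ge0$. Otherwise it is at least $-\rho+0+\rho=0$. This is a contradiction. ∎

**Proposition 8.** *Let $F_1(V)+F_2(V)=0$, let $c$ be a constant, and let $\tau\ge(nM)^{-c}$. There is a protocol with $\tilde O(\sqrt n)$ rounds and $\tilde O(n)$ bits that either reports failure or produces a public vector $z$ and bases $s_j\in B(F_j)$, each known to its owner, with*
$$\|s_1-z\|_1\le\tau,\qquad\|s_2+z\|_1\le\tau .$$
*If $F_1+F_2\ge0$, it fails with probability at most $(nM)^{-c}$.*

*Proof.* Suppose that $\mathcal I\ne\varnothing$. The input is admissible for $z=0$ and $\gamma=2M$.

In one phase, run $m=O(\log(nM))$ independent copies of Proposition 4 in parallel. Their common mean $x$ lies in $Q$. By Lemma 7, it is within $\ell_\infty$-distance $3\delta=\gamma/4$ of $\mathcal I$. Each coordinate of an output lies in an interval of length $2\gamma$. By Hoeffding's inequality, the average of the outputs is within $\ell_\infty$-distance $\gamma/8$ of $x$, except with probability $2ne^{-m/128}$.

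Bob rounds this average to the grid $z+(\gamma/8)\mathbb Z^n$ and sends the result, using $O(n)$ bits. The input is then admissible for this new center and radius $\gamma/2$. Continue until $\gamma\le\tau/n$. At the end, each player checks that the required base exists.

There are $O(\log(nM))$ phases, each with expected cost $\tilde O(n)$ while the input remains admissible. By Markov's inequality, we can impose a fixed budget of $\tilde O(n)$ bits and still succeed with probability at least $1/2$. Independent repetitions give the stated probability. The budget and the final checks also apply when $\mathcal I$ is empty. ∎

## 5. Exact Solutions

We now prove Theorem 1. For SFM, absorb $-u$ into $F_1$, which changes $M$ only polynomially. Put $F=F_1+F_2$ and $\tau=1/(4n^2)$. We use Proposition 8 only $\tilde O(1)$ times, so a union bound controls the failure probability.

### 5.1 The Minimum Value

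The players first exchange $F_1(V)$ and $F_2(V)$. For an integer $\nu\le\min\{0,F(V)\}$, define $F_2^\nu$ from $F_2-\nu$ by lowering the value at $\varnothing$ to $0$ and the value at $V$ to $-F_1(V)$. Lowering these two values preserves submodularity. Moreover, $F_1+F_2^\nu\ge0$ if and only if $\min F\ge\nu$.

Apply Proposition 8 to $(F_1,F_2^\nu)$. A successful run gives

$$F_1(S)\ge z(S)-\tau,\qquad F_2(S)+z(S)\ge\nu-\tau\qquad\text{for all }S. \tag{10}$$

By integrality, this certifies that $\min F\ge\nu$. Binary search therefore finds $\nu=\min F$, together with $z$ and $s_1$.

### 5.2 A Minimizer

*Reduction to reachability.* By (3), Bob can choose $s_2\in B(F_2)$ such that $r=z+s_2$ satisfies $\sum_i\min\{r_i,0\}=\min(F_2+z)$. Call this value $\nu'$. By (10), $|\nu'-\nu|\le\tau$. With $G_j=F_j-s_j\ge0$, we have

$$F(S)-\nu'=G_1(S)+G_2(S)+r^+(S)+r^-(V\setminus S)+(s_1-z)(S). \tag{11}$$

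For a minimizer $S^*$, the first four terms on the right sum to at most $2\tau$.

Bob announces $N=\{i:r_i<-2\tau\}$. Player $j$ privately forms a directed graph, with an arc $i\to k$ if $G_j(S)>2\tau$ for every $S$ that contains $i$ and not $k$. Then $N\subseteq S^*$, and no arc leaves $S^*$. So the set $S^\circ$ reachable from $N$ in the union of the two graphs is contained in $S^*$.

Fix $j$. For $i\in S^\circ$ and $k\notin S^\circ$, some set $T_{ik}$ contains $i$, omits $k$, and has $G_j(T_{ik})\le2\tau$. We have $S^\circ=\bigcup_i\bigcap_kT_{ik}$, with at most $n^2/4$ pairs. A nonnegative submodular function is subadditive under both union and intersection, so $G_j(S^\circ)\le n^2\tau/2$. By (11),
$$F(S^\circ)\le\nu+(n^2+2n+4)\tau<\nu+1 .$$
Hence $S^\circ$ is a minimizer.

*Computing the reachable set.* If $N$ is empty, so is $S^\circ$. Otherwise, let $C_j(S)$ be $n$ times the number of arcs of player $j$ that leave $S$. For $0\le m\le|V\setminus N|$, define the submodular function
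$$J_m(S)=\min\{|S\setminus N|,m\}-m\cdot1_{N\subseteq S}.$$
The function $C_1+C_2+J_m$ vanishes at $V$. It is nonnegative exactly when $m\le|S^\circ\setminus N|$. Binary search with Proposition 8, applied to $(C_1,C_2+J_m)$, finds $m=|S^\circ\setminus N|$.

Bob writes his base from this run as $s'+t$, with $s'\in B(C_2)$ and $t\in B(J_m)$. The vector $t$ satisfies $t(N)=-m$, $t(V\setminus N)=m$, and $0\le t_k\le1$ outside $N$. Since $C_1(S^\circ)=C_2(S^\circ)=0$, we also have $t(S^\circ)\ge-2\tau$. It follows that $S^\circ=N\cup\{k:t_k>1/2\}$.

Bob sends this set, and the players check that its value is $\nu$. Together with (10), this check ensures that they never return a wrong answer.

### 5.3 Total Variation Denoising

We use the bisection reduction of Jegelka et al. (2013), with the original $F_1,F_2,u$. The entries of the solution $w^*$ lie in $[-5M,5M]$. Let $q=O(n^2)$ be a power of two larger than $2n^2$. We use only thresholds that are odd multiples of $1/q$, so no threshold is an entry of $w^*$.

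Maintain an ordered partition $(A_1,\dots,A_m)$ and decreasing disjoint intervals $I_k$, with $w_i^*\in I_k$ for $i\in A_k$. Choose a threshold $\lambda_k$ that bisects $I_k$. The set $\{w^*>\lambda_k\}$ lies between $B_{k-1}$ and $B_k$. All these sets are therefore obtained from the unique minimizer of
$$S\mapsto\sum_k\Big[\sum_{j=1}^2\big(F_j(B_{k-1}\cup(S\cap A_k))-F_j(B_{k-1})\big)-u(S\cap A_k)+\lambda_k|S\cap A_k|\Big].$$
After multiplication by $q$, this is an instance of (1) with values bounded by a polynomial in $nM$. After $O(\log(nM))$ such instances, each interval has length less than $1/n^2$. It then contains only one fraction with denominator at most $n$, which determines $w^*$. This completes the proof of Theorem 1. ∎

### 5.4 Discussion

*Flows and matchings.* Suppose that the arcs of a directed graph on $n$ vertices are divided between the players, with integer capacities of total at most $M$. A minimum $s$–$t$ cut is an instance of (1), so Theorem 1 finds it and its value $\nu$.

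To find a maximum flow, apply Proposition 8 to the two cut functions, after subtracting $\nu(1_{\{s\}}-1_{\{t\}})$ from Bob's. By Gale's theorem, the bases of a directed cut function are exactly the net outflow vectors of feasible flows. Each player chooses a corresponding flow and cancels cycles until its fractional arcs form a forest. The players exchange these forests and the net outflows of the integer parts.

It remains to assign $0$ or $1$ to at most $2n$ public arcs so as to meet integer demands. A fractional assignment meets them up to $\ell_1$-error $2\tau<1$. The cut conditions are inequalities between integers, so they hold exactly, and an integral assignment exists. Thus the players find a maximum flow, each knowing it on their own arcs, with $\tilde O(\sqrt n)$ rounds and $\tilde O(n)$ bits. Maximum bipartite matching is a special case.

*Matroid intersection.* For rank functions $r_1,r_2$, Edmonds' theorem gives the size of a largest common independent set as $\min_S r_1(S)+r_2(V\setminus S)$. Theorem 1 computes this size and a minimizing set. We do not claim to produce the independent set itself.

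*Optimality of the number of bits.* Let $F_1(S)=|S\setminus X|$ and $F_2(S)=-|S\cap Y|$. The minimum of the sum is negative exactly when $X$ and $Y$ intersect. Set disjointness requires $\Omega(n)$ bits for bounded-error randomized protocols with any number of rounds (Kalyanasundaram and Schnitger, 1992).

## 6. Conclusion

Two integer-valued submodular functions can be minimized jointly with $\tilde O(\sqrt n)$ exchanges and nearly optimal total communication. Ordered partitions supply coordinates in which few estimates need to be updated. We have no matching lower bound on the number of rounds, and the question of Blikstad et al. (2022) about polylogarithmically many rounds remains open. We also do not know whether the two bounds can be achieved together with polynomial local computation.

## Appendix A. Proof of Lemma 6

If $U$ is a smooth function of a martingale, its expected increase equals the expected sum of its first-order Taylor remainders. We apply this twice. Part (ii) is a special case of Fefferman's inequality for martingales combined with Doob's $L\log L$ inequality; we give a direct proof.

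For (i), take $U(x)=(1+x)\ln(1+x)$, so that $U''(x)=1/(1+x)$. The remainder between $x$ and $x'$ is at least
$$\frac{(x'-x)^2}{2(1+\max\{x,x'\})}\ge\frac12\big(\sqrt{1+x'}-\sqrt{1+x}\big)^2 .$$
Since $U\ge0$ and $\mathbb EU(X_t)\le2H$, part (i) follows.

For (ii), take $U(x,w)=(1+x)\big(8\ln(1+x)+w^2\big)$ on $[0,P]\times[0,1]$. Its second derivative in direction $(a,b)$ is
$$\frac{8a^2}{1+x}+4wab+2(1+x)b^2\ \ge\ 8|ab|-4|ab|=4|ab| .$$
The remainder of a step $(a,b)$ is therefore at least $2|ab|$. Since $U\ge0$ and $\mathbb EU(X_t,W_t)\le2(8H+1)$, the sum in (ii) has expectation at most $8H+1\le9H$. ∎
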